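\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xs}{X^{\ast}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\rank}{\operatorname{rank}}

\title{Noise thresholds of Stochastic Variance Reduced Gradient\\ for affine rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
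Han, Nie, Lu and Ng proved that stochastic variance reduced gradient descent with singular value hard thresholding (SVRG-ARM) converges linearly from every feasible starting point, provided that the measurements are exact and a batchwise restricted isometry constant $\delta$ is small. We determine how far this guarantee extends to noisy data, for constant step sizes. The target is the exact minimizer $\Xs$ of the least squares cost $F$ over matrices of rank at most $r$, and the noise is measured by $\lambda=\|\nabla F(\Xs)\|/(2\sigma_r(\Xs))$. Under restricted isometry of order $2r$ with $0<\delta<1/2$, the threshold is exactly the curve $(\lambda+\delta)(1+2\delta)=1$. Below it, the method with one inner step and a suitable step size converges linearly. Above it, a single example rules out the guarantee for every step size and every inner loop length. For order $3r$ we locate the threshold to within $\delta^3/3$. With two or more inner steps, so that stochastic gradients are actually used, the threshold drops from $1-\Theta(\delta)$ to $1-\Theta(\sqrt{\delta})$ as $\delta\to0$. In the example behind this drop the full measurement map is an exact isometry, and yet SVRG-ARM, from a suitable start, stays away from the solution for every sequence of batches.
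\end{abstract}

\section{Introduction}

Recovering a matrix of low rank from linear measurements is a basic task in signal processing and machine learning. We are given a linear map $\cA:\mathbb{R}^{n_1\times n_2}\to\mathbb{R}^m$, $\cA(X)_\ell=\langle A_\ell,X\rangle$, and data $y\in\mathbb{R}^m$. When the rank $r$ is prescribed, the problem reads
\begin{equation}\label{problem}
\min_X\ F(X)=\frac1m\|y-\cA(X)\|_2^2,\quad\text{subj. to}\quad\rank(X)\le r.
\end{equation}
Let $\Xs$ be an optimal solution. If the data are exact, then $\nabla F(\Xs)=0$. For noisy data this gradient does not vanish, and we measure its size by the \emph{residual ratio}
\begin{equation}\label{ratio}
\lambda=\frac{\|\nabla F(\Xs)\|}{2\sigma_r(\Xs)}.
\end{equation}
Here $\|\cdot\|$ is the spectral norm, and $\lambda=0$ if the gradient is zero. For instance, if $\cA/\sqrt m$ is an isometry, then $\lambda$ is the ratio $\sigma_{r+1}/\sigma_r$ of singular values of $\cA^{\ast}y$.

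The simplest greedy method for (\ref{problem}) is singular value projection (SVP) \cite{JMD}, which follows each gradient step by a truncated singular value decomposition. For exact data it is well understood in terms of the restricted isometry constants $\delta_s$ of \cite{RFP}. It converges when $\delta_{2r}<1/3$ \cite{JMD,ZBL}. T.~Zhang \cite{TZhang} improved this to $\delta_{2r}<1/2$ and proved sharpness for steps shorter than the inverse smoothness constant. The value $1/2$ is also the threshold for spurious local minima \cite{ZSL,McRae}. For sparse vectors, the condition $\delta_{3r}<(\sqrt5-1)/2$ suffices at unit step \cite{ZhaoLuo}.

Less is known about reaching $\Xs$ itself when $\lambda>0$. Barber and Ha \cite{BarberHa} prove local convergence. The ratio (\ref{ratio}) appears in the work of Ha, Liu and Barber \cite{HLB}. In our notation, they show that $\Xs$ is the only fixed point of SVP, for suitable steps, when $\lambda<1-3\delta_{2r}$. Related sufficient conditions for nonconvex relaxations are given in \cite{OCB,CGO}.

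Stochastic methods replace the gradient by that of a random batch of measurements. Stochastic hard thresholding \cite{NNW} and methods based on the stochastic variance reduced gradient (SVRG) \cite{JZ}, such as \cite{Li,ShenLi,ZWG}, are known to converge linearly up to an additive error caused by the noise. Han, Nie, Lu and Ng \cite{HNLN} study SVRG with truncation at rank $r$, called SVRG-ARM (Algorithm 1). Their restricted isometry property (RIP) bounds the full map from below and each batch from above. They prove linear convergence to the optimal solution of (\ref{problem}) when $\delta_{3r}<1/71$, and state a result on function values for $\delta_{3r}\le1/20$. Both arguments use $\nabla F(\Xs)=0$. They also test the method on noisy data, and suggest that their convergence condition can be relaxed. The noisy case is the one in which variance reduction is needed, since for exact data the plain stochastic method already converges linearly \cite{NNW}.

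Our aim is to find the largest residual ratio up to which a guarantee of the type in \cite{HNLN} can hold, that is, linear convergence to $\Xs$ from every feasible start with a constant step size. Let $n$ be the length of the inner loop and let $0<\delta<1/2$ be the RIP constant. We prove the following bounds on this threshold $\Lambda$ (Corollary \ref{main}).
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ccc}
\hline
 & RIP of order $2r$ & RIP of order $3r$\\
\hline
$n=1$ & $\Lambda=\frac1{1+2\delta}-\delta$ & $\frac1{1+\delta}-\delta\le\Lambda\le\frac1{1+\delta}-\delta+\frac{\delta^3}{3}$\\
$n\ge2$ & $1-12\sqrt\delta\le\Lambda\le1-\frac{\sqrt\delta}{100}$ & $1-6\sqrt\delta\le\Lambda\le1-\frac{\sqrt\delta}{100}$\\
\hline
\end{tabular}
\end{center}
The upper bounds in the first row hold for every $n$. For $n=1$ the algorithm is SVP. The first entry therefore replaces the condition $\lambda<1-3\delta$ of \cite{HLB} by a sharp one, and extends the sharp value $1/2$ of \cite{TZhang} to a curve. The same curve is the threshold for spurious local minima (Corollary \ref{landscape}). The second row shows that SVRG-ARM converges to the exact solution of the noisy problem, with no error floor. It also shows that, for small $\delta$, the stochastic inner loop makes the guarantee strictly weaker than that of SVP, however the step size is tuned.

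\begin{center}
\begin{tabular}{l}
\hline
Algorithm 1\quad SVRG-ARM \cite{HNLN}, without its stopping test\\
\hline
{\bf Input}: $n$, $r$, $y$, $\cA$, $\eta>0$, and $\Xt_0$ of rank at most $r$\\
{\bf for} $k=0,1,\ldots$ {\bf do}\\
\qquad $X_0=\Xt_k$\\
\qquad {\bf for} $t=0,\ldots,n-1$ {\bf do}\\
\qquad\qquad draw a batch $i_t$\\
\qquad\qquad $W_t=X_t-\eta\big(\nabla f_{i_t}(X_t)-\nabla f_{i_t}(\Xt_k)+\nabla F(\Xt_k)\big)$\\
\qquad\qquad $X_{t+1}=\cH_r(W_t)$\\
\qquad {\bf end for}\\
\qquad $\Xt_{k+1}=X_n$\\
{\bf end for}\\
\hline
\end{tabular}
\end{center}

\section{SVRG algorithm for affine rank minimization with noisy data}

A batch is a set $i\subseteq\{1,\ldots,m\}$, with measurement map $\cA_i$ and cost
\[
f_i(X)=\frac1{|i|}\sum_{\ell\in i}\big(y_\ell-\langle A_\ell,X\rangle\big)^2.
\]
The batches are drawn independently from a distribution with $\E f_i=F$. In our examples they are uniformly chosen blocks of a partition into equal parts. The operator $\cH_r$ returns a best approximation of rank at most $r$ in the Frobenius norm. As in \cite{HNLN}, the convergence results hold whichever best approximation is returned.

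Throughout the paper we write
\[
\mu=2\eta,\qquad \cQ=\frac1m\cA^{\ast}\cA,\qquad \cQ_i=\frac1{|i|}\cA_i^{\ast}\cA_i,\qquad G^{\ast}=-\frac12\nabla F(\Xs),
\]
and $\cI$ is the identity operator. Then $\E\cQ_i=\cQ$. Since the costs are quadratic,
\begin{equation}\label{expand}
F(X)-F(\Xs)=\langle X-\Xs,\cQ(X-\Xs)\rangle-2\langle G^{\ast},X-\Xs\rangle,
\end{equation}
and the update of Algorithm 1 satisfies
\begin{equation}\label{update}
W_t-\Xs-\mu G^{\ast}=(\cI-\mu\cQ_{i_t})(X_t-\Xs)+\mu(\cQ_{i_t}-\cQ)(\Xt_k-\Xs).
\end{equation}
At $t=0$ the batch cancels from the update. Hence the algorithm is deterministic when $n=1$.

For matrices $Z_1,\ldots,Z_j$, let $U$ be the sum of their column spaces and $V$ the sum of their row spaces. We denote by $\Gamma(Z_1,\ldots,Z_j)$ the space of matrices with columns in $U$ and rows in $V$. The orthogonal projection onto it is $\cP_\Gamma(Z)=P_UZP_V$. If the matrices $Z_1,\ldots,Z_j$ have rank at most $r$, then every matrix in this space has rank at most $jr$.

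\section{Linear convergence analysis of SVRG-ARM}

This section gives the lower bounds on the thresholds. We begin with two definitions and three lemmas.

\begin{definition}[RIP \cite{NNW,HNLN}]\label{rip}
The RIP of order $s$ holds with constant $\delta\in(0,1)$ if, for every matrix $Z$ of rank at most $s$ and every batch $i$ that can be drawn,
\[
\langle Z,\cQ Z\rangle\ge(1-\delta)\|Z\|_F^2,\qquad\langle Z,\cQ_iZ\rangle\le(1+\delta)\|Z\|_F^2.
\]
\end{definition}

By averaging, the upper bound also holds for $\cQ$. So if $\Gamma$ is a linear space of matrices of rank at most $s$, then $\cP_\Gamma(\cQ-\cI)\cP_\Gamma$ has norm at most $\delta$. For $s=2r$ this gives $|\langle Y,(\cQ-\cI)Z\rangle|\le\delta\|Y\|_F\|Z\|_F$ whenever $Y$ and $Z$ have rank at most $r$. A matrix of rank at most $2r$ is a sum of two orthogonal matrices of rank at most $r$, and therefore
\begin{equation}\label{bilinear}
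|\langle Y,(\cQ-\cI)Z\rangle|\le2\delta\|Y\|_F\|Z\|_F\qquad\text{if }\rank(Y),\rank(Z)\le2r.
\end{equation}

\begin{definition}
Let $a\ge0$. We call $(X,G)$ an $a$-pair if $\rank(X)\le r$, $X^TG=0$, $GX^T=0$ and $\|G\|\le a\,\sigma_r(X)$.
\end{definition}

For every $W$, the matrices $\cH_r(W)$ and $W-\cH_r(W)$ form a $1$-pair. The next lemma is known (see \cite{BarberHa,HLB}), and we include its short proof.

\begin{lemma}\label{basic}
(a) If $(X,G)$ is an $a$-pair and $\rank(Y)\le r$, then $2\langle G,Y-X\rangle\le a\|Y-X\|_F^2$.

(b) If the RIP of order $2r$ holds and $X$ is a local minimizer of (\ref{problem}), then $(X,-\frac12\nabla F(X))$ is a $(1+\delta)$-pair.
\end{lemma}
\begin{proof}
(a) If $a=0$, then $G=0$. Otherwise $X$ is a best rank-$r$ approximation of $X+G/a$. Expanding $\|G/a\|_F^2\le\|Y-X-G/a\|_F^2$ gives the claim.

(b) Put $G=-\frac12\nabla F(X)$. The matrices $X+tXB$ and $X+tB'X$ are feasible for all $B,B'$, so $X^TG=0$ and $GX^T=0$. If $\rank(X)<r$, every perturbation of rank one is feasible and $G=0$. Suppose that $G\ne0$. Let $(u,v)$ be singular vectors of $X$ for $\sigma=\sigma_r(X)$, and let $(u',v')$ be leading singular vectors of $G$. With $Z=\sigma[(u+tu')(v+tv')^T-uv^T]$, the matrix $X+Z$ is feasible. For small $t$,
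\[
0\le F(X+Z)-F(X)\le(1+\delta)\sigma^2(2t^2+t^4)-2\sigma t^2\|G\|.
\]
Dividing by $t^2$ and letting $t\to0$ gives $\|G\|\le(1+\delta)\sigma$.
\end{proof}

In particular, $(\Xs,G^{\ast})$ is a $\lambda$-pair when the residual ratio is at most $\lambda$. Under the RIP of order $2r$, part (a) and (\ref{expand}) then give
\begin{equation}\label{growth}
F(X)-F(\Xs)\ge(1-\delta-\lambda)\|X-\Xs\|_F^2\qquad\text{if }\rank(X)\le r.
\end{equation}
This inequality uses only the pair property, so it can also certify that a given point is optimal.

The following inequality is the source of the sharp constants. Its proof uses doubly stochastic matrices in the manner of Hoffman and Wielandt \cite{HW}, a device also used in \cite{CGO}. The case $a=0$ corresponds to \cite[Lemma 3.2]{TZhang} with equal ranks. The case $a=0$, $b=1$ is the matrix form of the golden ratio bound for hard thresholding \cite{ShenLi,ZhaoLuo}.

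\begin{lemma}\label{key}
Let $(X,G)$ be an $a$-pair, let $(X',G')$ be a $b$-pair, and let $\Gamma=\Gamma(X,X')$. If $d>0$ and $(a+d)(b+d)\le1$, then
\[
d\,\|X-X'\|_F\le\|\cP_\Gamma(X+G-X'-G')\|_F.
\]
\end{lemma}
\begin{proof}
Note that $(X,\cP_\Gamma G)$ is again an $a$-pair and $(X',\cP_\Gamma G')$ is again a $b$-pair. It is therefore enough to prove the inequality without the projection. After padding with zeros, we may assume that the matrices are square.

There are orthonormal bases $(u_j)$, $(v_j)$ and numbers $z_j\ge0$ such that
\[
X=\sum_{j\le r}z_ju_jv_j^T,\qquad G=\sum_{j>r}z_ju_jv_j^T,\qquad z_{j'}\le az_j\quad\text{for }j\le r<j'.
\]
Let $x_j=z_j$ for $j\le r$ and $x_j=0$ for $j>r$. Define $u_k',v_k',z_k',x_k'$ in the same way for the second pair. The matrix with entries $S_{jk}=\frac12(\langle u_j,u_k'\rangle^2+\langle v_j,v_k'\rangle^2)$ is doubly stochastic, and $S_{jk}\ge\langle u_j,u_k'\rangle\langle v_j,v_k'\rangle$. Since $d\le1$, we have $z_jz_k'-d^2x_jx_k'\ge0$. Hence
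\begin{align*}
&\|X+G-X'-G'\|_F^2-d^2\|X-X'\|_F^2\\
&\quad=\sum_j(z_j^2-d^2x_j^2)+\sum_k(z_k'^2-d^2x_k'^2)-2\sum_{j,k}(z_jz_k'-d^2x_jx_k')\langle u_j,u_k'\rangle\langle v_j,v_k'\rangle
\ \ge\ \sum_{j,k}S_{jk}c_{jk},
\end{align*}
where $c_{jk}=(z_j-z_k')^2-d^2(x_j-x_k')^2$.

If $j,k\le r$ or $j,k>r$, then $c_{jk}\ge0$. The two remaining blocks of $S$ have the same total mass, namely $r-\sum_{j,k\le r}S_{jk}$. So it suffices to prove that $c_{jk}+c_{j'k'}\ge0$ whenever $j\le r<k$ and $k'\le r<j'$.

Put $p=z_j$ and $p'=z'_{k'}$. We can write $z_{j'}=a'p$ and $z_k'=b'p'$ with $0\le a'\le a$ and $0\le b'\le b$. Then
\[
c_{jk}+c_{j'k'}=(p-b'p')^2+(p'-a'p)^2-d^2(p^2+p'^2).
\]
With $g=(a'+b')/2$ and $h=(a'-b')/2$, we have
\[
\begin{pmatrix}p-b'p'\\ p'-a'p\end{pmatrix}=\begin{pmatrix}1&h\\-h&1\end{pmatrix}\begin{pmatrix}p\\p'\end{pmatrix}-g\begin{pmatrix}p'\\p\end{pmatrix}.
\]
This vector has length at least $(\sqrt{1+h^2}-g)\sqrt{p^2+p'^2}$. Finally, $(d+g)^2-h^2=(a'+d)(b'+d)\le1$, so $\sqrt{1+h^2}-g\ge d$.
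\end{proof}

\begin{lemma}\label{variance}
Assume the RIP of order $s$. Put $\cR_i=\cI-\cQ_i/(1+\delta)$, $\cR=\E\cR_i$ and $q=2\delta/(1+\delta)$. Let $Z$ be a fixed matrix, and let $\Gamma_i$ be a linear space of matrices of rank at most $s$ that contains $Z$ and may depend on $i$. Then
\[
\E\|\cP_{\Gamma_i}\cR_iZ\|_F^2\le q\|Z\|_F^2,\qquad\E\|\cP_{\Gamma_i}(\cR_i-\cR)Z\|_F^2\le q\|Z\|_F^2.
\]
\end{lemma}
\begin{proof}
The compressions of $\cR_i$ and $\cR$ to $\Gamma_i$ have spectra in $[0,1]$ and $[0,q]$, respectively. Thus $\|\cP_{\Gamma_i}\cR_iZ\|_F^2\le\langle Z,\cR_iZ\rangle$, and the mean of the right side is $\langle Z,\cR Z\rangle\le q\|Z\|_F^2$.

The compression of $\cR_i-\cR$ has spectrum in $[-q,1]$. On this interval $x^2\le(1-q)x+q$, so
\[
\|\cP_{\Gamma_i}(\cR_i-\cR)Z\|_F^2\le(1-q)\langle Z,(\cR_i-\cR)Z\rangle+q\|Z\|_F^2.
\]
The first term on the right has mean zero.
\end{proof}

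\begin{theorem}\label{one}
Let $n=1$, and let $\Xs$ be an optimal solution of (\ref{problem}) with residual ratio at most $\lambda$.

(a) Assume the RIP of order $2r$. If $\tau=1/(2\eta)$ satisfies $\tau>1+\delta$ and $(\lambda+\delta)(\tau+\delta)<1$, then there is $\theta\in(0,1)$, depending only on $\delta$, $\lambda$ and $\eta$, such that
\[
\|\Xt_k-\Xs\|_F^2\le\frac{\tau\,\theta^{k-1}}{1-\delta-\lambda}\|\Xt_0-\Xs\|_F^2\qquad(k\ge1).
\]
Such a step size exists whenever $(\lambda+\delta)(1+2\delta)<1$.

(b) Assume the RIP of order $3r$ and $(\lambda+\delta)(1+\delta)<1$. Let $\eta=1/2$, and let $d>\delta$ solve $(\lambda+d)(1+d)=1$. Then $\|\Xt_k-\Xs\|_F\le(\delta/d)^k\|\Xt_0-\Xs\|_F$.
\end{theorem}
\begin{proof}
Consider one step $W=X-\eta\nabla F(X)$, $X^+=\cH_r(W)$. Put $D=X^+-X$ and $Z=X^+-\Xs$.

(a) Let $d>\delta$ solve $(\lambda+d)(\tau+d)=1$, and put $K=\tau-1+2\delta$. With $G^+=\tau(W-X^+)$, the pair $(X^+,G^+)$ is a $\tau$-pair. Since $\frac12\nabla F(X)=\cQ(Z-D)-G^{\ast}$, we have
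\begin{equation}\label{gplus}
G^+=G^{\ast}-\cQ Z+(\cQ-\tau\cI)D.
\end{equation}
Apply Lemma \ref{key} to $(\Xs,G^{\ast})$ and $(X^+,G^+)$. The space $\Gamma=\Gamma(\Xs,X^+)$ contains $Z$, so the RIP and (\ref{bilinear}) give
\[
d\|Z\|_F\le\|\cP_\Gamma(\cI-\cQ)Z\|_F+\|\cP_\Gamma(\cQ-\tau\cI)D\|_F\le\delta\|Z\|_F+K\|D\|_F.
\]
Thus $\|Z\|_F\le K\|D\|_F/(d-\delta)$. By (\ref{expand}), (\ref{gplus}) and Lemma \ref{basic}(a),
\begin{align*}
F(X^+)-F(\Xs)&=-\langle Z,\cQ Z\rangle-2\langle G^+,Z\rangle+2\langle Z,(\cQ-\tau\cI)D\rangle\\
&\le\tau\|Z\|_F^2+2K\|Z\|_F\|D\|_F\le C\|D\|_F^2,
\end{align*}
where $C=K^2\big(\tau/(d-\delta)^2+2/(d-\delta)\big)$.

Next, $X^+$ minimizes $\varphi(Y)=F(X)+\langle\nabla F(X),Y-X\rangle+\tau\|Y-X\|_F^2$ over the feasible set. Hence
\[
F(X^+)+(\tau-1-\delta)\|D\|_F^2\le\varphi(X^+)\le\varphi(X)=F(X).
\]
Combining the last two bounds yields
\[
F(X^+)-F(\Xs)\le\theta\big(F(X)-F(\Xs)\big),\qquad\theta=\frac{C}{C+\tau-1-\delta}.
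\]
For the first step we use instead $F(X^+)\le\varphi(\Xs)\le F(\Xs)+\tau\|X-\Xs\|_F^2$. The hypotheses imply $\lambda+\delta<1$, and the claim follows from (\ref{growth}).

(b) Here $\mu=1$, and (\ref{update}) reads $W-\Xs-G^{\ast}=(\cI-\cQ)(X-\Xs)$. Apply Lemma \ref{key} to $(\Xs,G^{\ast})$ and the $1$-pair $(X^+,W-X^+)$, and enlarge the space to $\Gamma(\Xs,X^+,X)$. This gives $d\|Z\|_F\le\delta\|X-\Xs\|_F$.
\end{proof}

\begin{theorem}\label{many}
Let $\Xs$ be an optimal solution of (\ref{problem}) with residual ratio at most $\lambda$, and let $q=2\delta/(1+\delta)$. Assume either the RIP of order $3r$ and put $w=2\sqrt q$, or the RIP of order $2r$ and put $w=4\sqrt q$. Suppose that
\begin{equation}\label{condition}
\eta=\frac1{2(1+\delta)},\qquad\Big(\frac\lambda{1+\delta}+w\Big)(1+w)<1,
\end{equation}
and let $d>w$ solve $(\frac\lambda{1+\delta}+d)(1+d)=1$. Then, for every $n\ge1$,
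\[
\E\|\Xt_k-\Xs\|_F^2\le(w/d)^{2k}\|\Xt_0-\Xs\|_F^2.
\]
\end{theorem}
\begin{proof}
We have $\mu=1/(1+\delta)$. Apply Lemma \ref{key} to the $\mu\lambda$-pair $(\Xs,\mu G^{\ast})$ and the $1$-pair $(X_{t+1},W_t-X_{t+1})$. By (\ref{update}), with $\Gamma=\Gamma(\Xs,X_{t+1})$,
\begin{equation}\label{twoterms}
d\|X_{t+1}-\Xs\|_F\le\|\cP_\Gamma\cR_{i_t}(X_t-\Xs)\|_F+\|\cP_\Gamma(\cR_{i_t}-\cR)(\Xt_k-\Xs)\|_F.
\end{equation}
Condition on the earlier batches. Each term on the right has the form $\|\cP_\Gamma\cT Z\|_F$, where $Z$ is fixed and $\cT$ is $\cR_{i_t}$ or $\cR_{i_t}-\cR$. We claim that its root mean square is at most $\frac w2\|Z\|_F$.

For order $3r$, enlarge $\Gamma$ to $\Gamma(\Xs,X_{t+1},X_t)$ or $\Gamma(\Xs,X_{t+1},\Xt_k)$, and use Lemma \ref{variance}. For order $2r$, write $Z=Z_1+Z_2$ with orthogonal terms of rank at most $r$. Let $\Gamma_j$ be the linear span of $Z_j$ and $\cH_r(\cT Z_j)$. Then
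\[
\|\cP_\Gamma\cT Z_j\|_F\le\|\cH_{2r}(\cT Z_j)\|_F\le\sqrt2\,\|\cH_r(\cT Z_j)\|_F\le\sqrt2\,\|\cP_{\Gamma_j}\cT Z_j\|_F.
\]
Lemma \ref{variance} and $\|Z_1\|_F+\|Z_2\|_F\le\sqrt2\|Z\|_F$ prove the claim.

Let $e_t=(\E\|X_t-\Xs\|_F^2)^{1/2}$. By Minkowski's inequality, (\ref{twoterms}) gives $d\,e_{t+1}\le\frac w2(e_t+e_0)$. By induction, $e_t\le(w/d)e_0$ for all $t\ge1$. Since $X_0=\Xt_k$ and $X_n=\Xt_{k+1}$, the theorem follows.
\end{proof}

The step size in (\ref{condition}) is the midpoint of the interval in \cite[Theorem 3.1]{HNLN}. For order $3r$ and $\delta=1/71$, the condition allows every $\lambda<30/71$. For order $3r$ and $\lambda=0$, it allows $\delta\le1/20$. In general it holds when $\lambda\le1-2w$. So $\lambda\le1-6\sqrt\delta$ suffices for order $3r$, and $\lambda\le1-12\sqrt\delta$ suffices for order $2r$.

\section{Threshold analysis}

This section constructs the matching examples. We say that SVRG-ARM \emph{fails} on a problem with a unique optimal solution $\Xs$ if there are a feasible start and a number $\rho>0$ such that $\|\Xt_k-\Xs\|_F\ge\rho$ for every $k$ and every sequence of batches.

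All examples are built as follows. Given positive semidefinite operators $\cQ_i$ on $\mathbb{R}^{N\times N}$ and a matrix $M$, let batch $i$ consist of the $N^2$ sensing matrices $N\cQ_i^{1/2}(B)$, where $B$ runs through an orthonormal basis. Put $y=\cA(M)$. Then
\begin{equation}\label{realize}
f_i(X)=\langle X-M,\cQ_i(X-M)\rangle.
\end{equation}
Divide the diagonal into blocks of length $r$. Let $E_j$ be the diagonal matrix with entries $r^{-1/2}$ on block $j$ and zeros elsewhere. These matrices are orthonormal and have rank $r$. Applied to $\sum_jw_jE_j$, the operator $\cH_r$ keeps a term with the largest $|w_j|$. If there are several, we let it keep the first. The optimal solution will always be $E_0$, and the term $E_0$ will never take part in a tie.

\subsection{Examples for every inner loop length}

The operators in the next theorem are rank-one perturbations of a multiple of the identity, a standard source of extremal examples for the RIP \cite{CaiZhang}. For $\lambda=0$, a fixed point at the threshold of part (a) was found in \cite{TZhang}.

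\begin{theorem}\label{lowerone}
Let $0<\delta<1/2$, $0\le\lambda<1-\delta$, $r,n\ge1$ and $\eta>0$. In each of the following cases, SVRG-ARM fails on some problem that has RIP constant $\delta$ and a unique optimal solution, whose residual ratio is $\lambda$.

(a) $(\lambda+\delta)(\frac1{2\eta}+\delta)>1$. Here the RIP holds for every order.

(b) $(\lambda+\delta)(1+2\delta)>1$. Here the RIP holds for order $2r$, and the problem does not depend on $\eta$ or $n$.

(c) $\lambda+\delta>\frac1{1+\delta}+\frac{\delta^3}3$. Here the RIP holds for every order.
\end{theorem}
\begin{proof}
We take all batches equal, so every inner step is $X\mapsto\cH_r(W)$ with $W=X-\eta\nabla F(X)$. Let
\[
\cQ Z=(1+\delta)Z-\gamma\langle J,Z\rangle J,\qquad J=-hE_0+\sum_{j\ge1}E_j.
\]
We use three choices of the parameters.
\begin{itemize}
\item Problem I has blocks $0,1$, with $h=1$ and $\gamma=\delta$.
\item Problem II has blocks $0,1,2$, with $h=1$ and $\gamma=\delta$.
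\item Problem III has blocks $0,1,2$, with $h=2$ and $\gamma=\delta/3$.
\end{itemize}
In Problems I and III we have $\gamma\|J\|_F^2=2\delta$, so the RIP holds for every order. In Problem II the smallest eigenvalue of $\cQ$ is $1-2\delta>0$. Moreover $\|J\|=r^{-1/2}$, so $\langle J,Z\rangle^2\le2\|Z\|_F^2$ when $\rank(Z)\le2r$. Thus the RIP holds for order $2r$.

Put $\Xs=E_0$ and $G^{\ast}=\lambda\sum_{j\ge1}E_j$, and take $M=\Xs+\cQ^{-1}G^{\ast}$ in (\ref{realize}). Then $G^{\ast}=-\frac12\nabla F(\Xs)$, and $(\Xs,G^{\ast})$ is a $\lambda$-pair. By (\ref{growth}), $\Xs$ is the unique optimal solution, and its residual ratio is $\lambda$.

Write $c=\lambda+\delta<1$ and $g(x)=\lambda+\gamma(h+x)$. From $X=xE_1$ we obtain
\begin{equation}\label{onestep}
W=\mu\big(1+\delta-\gamma h(h+x)\big)E_0+\big(x-\mu(1+\delta)x+\mu g(x)\big)E_1+\mu g(x)E_2,
\end{equation}
where the last term is absent in Problem I. In Problems II and III, the blocks $1$ and $2$ play symmetric roles.

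(a) For $h=1$, $\gamma=\delta$ and $x=c$, formula (\ref{onestep}) becomes
\begin{equation}\label{fixed}
W=\mu(1-\delta c)E_0+cE_1+\mu(1+\delta)cE_2.
\end{equation}
The hypothesis says that $\mu(1-\delta c)<c$. Hence $cE_1$ is a fixed point in Problem I.

(b) We use Problem II and distinguish three ranges of $\mu$.

If $\mu(1+\delta)\le1$, then $c(1/\mu+\delta)>1$, and (\ref{fixed}) shows that $cE_1$ is a fixed point.

If $1/(1+\delta)<\mu<2$, take $x=\mu c/(1-\mu\delta)$. Then $x>c$ and $x=\mu g(x)=\mu(c+\delta x)$, so
\[
W=\mu(1-\delta x)E_0+\big(2-\mu(1+\delta)\big)xE_1+xE_2.
\]
We have $|2-\mu(1+\delta)|<1$. We also have $|1-\delta x|<c+\delta x$, because $c+2\delta x>c(1+2\delta)>1$. So the iterates alternate between $xE_1$ and $xE_2$.

If $\mu\ge2$, start from $X=(1+z)E_0$. Then
\[
W=\big(1+(1-\mu)z\big)E_0+\mu(\lambda-\delta z)\sum_{j\ge1}E_j.
\]
Since $\mu-1>\mu\delta$, the first term is kept whenever $|z|$ is large enough. Then $|z|$ is multiplied by $\mu-1\ge1$, so the error never decreases. This argument also applies to Problem I.

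(c) For $\mu\le1$ part (a) applies, and for $\mu\ge2$ we use Problem I as just noted. Let $1<\mu<2$ and use Problem III, where $g(x)=c+\delta(x-1)/3$. The solution of $x=\mu g(x)$ is $x=\mu(3c-\delta)/(3-\mu\delta)$, and it satisfies $(3c-\delta)/(3-\delta)<x<3$. By (\ref{onestep}),
\[
W=\mu uE_0+\big(2-\mu(1+\delta)\big)xE_1+xE_2,\qquad u=1-\frac{\delta(1+2x)}3.
\]
Here $g(x)+u=c+1-\delta(2+x)/3>0$, and
\[
g(x)-u=c-1+\delta x>\frac{(3+2\delta)c-(3-\delta+\delta^2)}{3-\delta}.
\]
The right side is positive, because
\[
\frac{3-\delta+\delta^2}{3+2\delta}=\frac1{1+\delta}+\frac{\delta^3}{(1+\delta)(3+2\delta)}<c.
\]
Thus $\mu|u|<x$, and the iterates again alternate between $xE_1$ and $xE_2$.
\end{proof}

\subsection{An example for two or more inner steps}

In the next example $\cQ=\cI$, so one step of SVP with $\eta=1/2$ solves the problem exactly. With this step size, the first inner step of SVRG-ARM also lands on $\Xs$. The snapshot $\Xt_k$, however, is still far away, and the sampling error at the next step is proportional to $X_t-\Xt_k$. We design the batches so that this error always pushes the iterate onto a wrong block, and keeps it on wrong blocks until the snapshot is renewed.

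\begin{theorem}\label{lowermany}
Let $r\ge1$, $0<\delta\le10^{-4}$ and $1-\sqrt\delta/100\le\lambda<1$. There is a problem with the following properties. The RIP holds for every order with constant $\delta$, and $\cQ=\cI$. The optimal solution is unique and has residual ratio $\lambda$. SVRG-ARM fails on this problem for every $\eta>0$ and every $n\ge2$.
\end{theorem}
\begin{proof}
Put $p=\lceil2/\delta\rceil$, $\beta=p^{-1/2}$, $\varepsilon=1-\lambda$ and $\nu=1-3\varepsilon$. Since $\beta\ge0.7\sqrt\delta$, we have
\begin{equation}\label{constants}
\beta\le1/140,\qquad0<\varepsilon\le\beta/70.
\end{equation}

\emph{Step 1: the problem.} Let $\Omega$ be a $p\times p$ grid. We call its elements cells, and we call its $p$ rows and $p$ columns lines. The diagonal blocks are indexed by $\{0,1\}\cup\Omega$, and
\[
M=E_0+\lambda E_1+\nu\sum_{j\in\Omega}E_j.
\]
A batch $i$ is specified by a sign $s_j\in\{\pm1\}$ for each cell $j$, together with two cells $j^+(\omega)$ and $j^-(\omega)$ for each line $\omega$. These $4p$ cells are called targets. They must be distinct, and may lie anywhere in the grid. Each possible specification gives one batch. For each line $\omega$, define
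\[
V_\omega=E_{j^+(\omega)}-E_{j^-(\omega)}+\beta\sum_{\substack{j\in\omega\\ j\text{ not a target}}}s_jE_j,
\]
and set
\[
\cB_iZ=\frac14\sum_\omega\langle V_\omega,Z\rangle V_\omega,\qquad\cB=\E\cB_i,\qquad\cQ_i=\cI-\cB_i+\cB.
\]
We use these operators in (\ref{realize}). Then $\cQ=\cI$ and $F(X)=\|X-M\|_F^2$. The unique optimal solution is $\Xs=E_0$, and its residual ratio is $\lambda$.

\emph{Step 2: the RIP.} Every cell lies on two lines and every line has $p$ cells. So for any real numbers $a_\omega$,
\[
\Big\|\sum_\omega a_\omega V_\omega\Big\|_F^2\le(2+2p\beta^2)\sum_\omega a_\omega^2=4\sum_\omega a_\omega^2.
\]
Hence $0\preceq\cB_i\preceq\cI$. Now fix $Z$ and let $z_j=\langle E_j,Z\rangle$. Averaging over the signs removes all cross terms that involve them, and $(j^+(\omega),j^-(\omega))$ is a uniformly random pair of distinct cells. Therefore
\[
\E\langle V_\omega,Z\rangle^2\le\frac2{p^2-1}\sum_{j\in\Omega}z_j^2+\beta^2\sum_{j\in\omega}z_j^2.
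\]
Summing over the $2p$ lines gives
\begin{equation}\label{mean}
0\preceq\cB\preceq\frac14\Big(\frac{4p}{p^2-1}+\frac2p\Big)\cI\preceq2\beta^2\,\cI\preceq\delta\,\cI.
\end{equation}
Thus $0\preceq\cQ_i\preceq(1+\delta)\cI$, and the RIP holds for every order. The update of Algorithm 1 takes the form
\begin{equation}\label{gridupdate}
W_t/\mu=M+(1/\mu-1)X_t+(\cB_{i_t}-\cB)(X_t-\Xt_k).
\end{equation}

\emph{Step 3: step sizes with $|\mu-1|>\varepsilon$.} The last term of (\ref{gridupdate}) vanishes as long as the iterates lie in the span of $E_0$ and $E_1$. There are three cases.
\begin{itemize}
\item If $\mu<\lambda$, then $\lambda E_1$ is a fixed point, because the coefficient of $E_1$ in (\ref{gridupdate}) is $\lambda/\mu>1$.
\item If $2-\lambda<\mu<2$, start from $\mu E_0\ne\Xs$. The coefficient of $E_0$ is $2-\mu\in(0,\lambda)$, so the next iterate is $\mu\lambda E_1$. From there the coefficient of $E_1$ is $\lambda(2-\mu)\in(0,1)$, so the iterate returns to $\mu E_0$.
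\item If $\mu\ge2$, start from $(1+z)E_0$ with $|z|>1+\mu$. The next iterate is $(1+(1-\mu)z)E_0$, so the error never decreases.
\end{itemize}

\emph{Step 4: step sizes with $|\mu-1|\le\varepsilon$.} Suppose that $\Xt_k=\tilde xE_j$, where $j\in\Omega$ and $\tilde x\in[0.9,2.2]$. We show that $\Xt_{k+1}$ has the same form, whichever batches are drawn. Starting from $\Xt_0=E_j$, we then get $\|\Xt_k-\Xs\|_F\ge1$ for all $k$.

Note that $2.2\,|1/\mu-1|\le2.21\varepsilon<1-\nu$. At $t=0$ the last term of (\ref{gridupdate}) is zero, and hence $X_1=\mu E_0$. Since $n\ge2$, it remains to prove the following claim.
\begin{quote}
If $X_t=xE_l$ with $l\in\{0\}\cup\Omega$, $l\ne j$ and $x\in[0.9,2.2]$, then $X_{t+1}=x'E_{l'}$ with $l'\in\Omega$, $l'\ne j$ and $x'\in[0.9,2.2]$.
\end{quote}
Fix the batch $i=i_t$. Put $Z=xE_l-\tilde xE_j$, $c_\omega=\langle V_\omega,Z\rangle$ and $C=\max_\omega|c_\omega|$. Clearly $C\le x+\tilde x\le4.4$. The coefficient of $\cB_iZ$ at the target $j^\pm(\omega)$ is $\pm c_\omega/4$. At any other cell it has absolute value at most $\beta C/2$, and at the blocks $0$ and $1$ it is zero.

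We next check that
\begin{equation}\label{push}
C\ge0.9\beta,\qquad\langle E_j,\cB_iZ\rangle\le\beta C/2.
\end{equation}
Suppose first that $j$ is not a target. Then the second inequality has just been noted. The matrix $E_l$ occurs in $V_\omega$ for at most one of the two lines through $j$, because $E_0$ occurs in no $V_\omega$, a target occurs in only one, and two distinct cells share at most one line. For the other line, $|c_\omega|=\beta\tilde x\ge0.9\beta$.

Suppose now that $j$ is a target of the line $\omega$. Then $\langle V_\omega,E_j\rangle=\pm1$ and $\langle V_\omega,E_l\rangle\langle V_\omega,E_j\rangle\in\{-1,0,\pm\beta\}$. It follows that
\[
4\langle E_j,\cB_iZ\rangle=c_\omega\langle V_\omega,E_j\rangle\le\beta x-\tilde x\le-0.9\beta.
\]
This proves (\ref{push}) in both cases.

By (\ref{constants}) and (\ref{mean}), every coefficient of $(1/\mu-1)X_t-\cB Z$ has absolute value at most
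\[
2.21\varepsilon+2\beta^2\cdot2.2\sqrt2\le0.08\beta.
\]
Therefore some target has a coefficient in $W_t/\mu$ of at least $\nu+C/4-0.08\beta$. The coefficients at the blocks $0$, $1$ and $j$ are at most $1+\beta C/2+0.08\beta$. The first bound exceeds the second, since their difference is
\[
C\Big(\frac14-\frac\beta2\Big)-3\varepsilon-0.16\beta\ \ge\ 0.22\beta-0.21\beta\ >\ 0.
\]
So the largest coefficient of $W_t/\mu$ exceeds $1$, and it is attained only at cells other than $j$. Finally, all coefficients lie between $\nu-1.1-0.08\beta>-1$ and $2.1+0.08\beta$. Hence $\cH_r$ keeps one of these cells, and $x'\in[\mu,\mu(2.1+0.08\beta)]\subseteq[0.9,2.2]$. This proves the claim and the theorem.
\end{proof}

\subsection{The thresholds}

\begin{definition}
For $s\in\{2,3\}$, let $\Lambda_{n,s}(\delta)$ be the supremum of the numbers $\lambda\ge0$ with the following property (and $0$ if there are none). There are $\eta>0$, $C<\infty$ and $\kappa\in(0,1)$, depending only on $\delta$, $\lambda$, $n$ and $s$, such that SVRG-ARM with inner loop length $n$ satisfies
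\[
\E\|\Xt_k-\Xs\|_F\le C\kappa^k\|\Xt_0-\Xs\|_F\qquad(k\ge0)
\]
for every problem with the RIP of order $sr$ and constant $\delta$, every optimal solution $\Xs$ with residual ratio at most $\lambda$, every feasible start and every choice of best approximations.
\end{definition}

\begin{corollary}\label{main}
Let $0<\delta<1/2$. For every $n\ge1$,
\[
\Lambda_{n,2}(\delta)\le\Lambda_{1,2}(\delta)=\frac1{1+2\delta}-\delta,\qquad
\Lambda_{n,3}(\delta)\le\frac1{1+\delta}-\delta+\frac{\delta^3}3,\qquad
\Lambda_{1,3}(\delta)\ge\frac1{1+\delta}-\delta.
\]
For every $n\ge2$,
\[
1-12\sqrt\delta\le\Lambda_{n,2}(\delta)\le\Lambda_{n,3}(\delta)\le1-\frac{\sqrt\delta}{100},\qquad\Lambda_{n,3}(\delta)\ge1-6\sqrt\delta.
\]
\end{corollary}
\begin{proof}
The first line follows from Theorems \ref{one} and \ref{lowerone}. The lower bounds in the second line follow from Theorem \ref{many}. The RIP of order $3r$ implies that of order $2r$, so $\Lambda_{n,2}\le\Lambda_{n,3}$. The bound $1-\sqrt\delta/100$ follows from Theorem \ref{lowermany} when $\delta\le10^{-4}$. For larger $\delta$, the first line gives $\Lambda_{n,3}(\delta)\le1-\delta\le1-\sqrt\delta/100$.
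\end{proof}

\begin{corollary}\label{landscape}
Let $0<\delta<1/2$. Assume the RIP of order $2r$, and let $\Xs$ be an optimal solution with residual ratio $\lambda$. If $(\lambda+\delta)(1+2\delta)<1$, then $\Xs$ is the only local minimizer of (\ref{problem}). Conversely, for every $r$ and every $\lambda<1-\delta$ with $(\lambda+\delta)(1+2\delta)>1$, there is such a problem, with the RIP of every order, that has a strict local minimizer which is not optimal.
\end{corollary}
\begin{proof}
Let $X$ be a local minimizer and $G=-\frac12\nabla F(X)$. By Lemma \ref{basic}(b), $(X,G)$ is a $(1+\delta)$-pair. Also $X+G-\Xs-G^{\ast}=(\cI-\cQ)(X-\Xs)$. Lemma \ref{key} applies with some $d>\delta$ and gives $d\|X-\Xs\|_F\le\delta\|X-\Xs\|_F$. Thus $X=\Xs$.

For the converse, take Problem I from the proof of Theorem \ref{lowerone}, and let $X=cE_1$ with $c=\lambda+\delta$. By (\ref{fixed}), $-\frac12\nabla F(X)=(1-\delta c)E_0$. Every feasible matrix near $X$ has the form
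\[
Y=\begin{pmatrix}B_1D^{-1}B_2&B_1\\B_2&D\end{pmatrix},\qquad D=cr^{-1/2}I_r+B_3,
\]
with small $r\times r$ matrices $B_1,B_2,B_3$. Up to terms of third order in these matrices,
\[
F(Y)-F(X)\ge(1+\delta)\big(\|B_1\|_F^2+\|B_2\|_F^2\big)+\|B_3\|_F^2-\frac{2(1-\delta c)}c\operatorname{tr}(B_1B_2).
\]
The hypothesis gives $0<(1-\delta c)/c<1+\delta$, so this quadratic form is positive definite.
\end{proof}

The square root in Corollary \ref{main} comes from the one-sided form of Definition \ref{rip}, which lets a batch be almost blind in a few directions. Suppose that every batch also satisfies the lower bound, for order $3r$, and take $\eta=1/2$. Then (\ref{update}) and Lemma \ref{key} give
\[
d\|X_{t+1}-\Xs\|_F\le\delta\|X_t-\Xs\|_F+2\delta\|\Xt_k-\Xs\|_F
\]
for every $d>0$ with $(\lambda+d)(1+d)\le1$. Under this stronger hypothesis, SVRG-ARM converges linearly for every $n$ when $(\lambda+3\delta)(1+3\delta)<1$, and in particular when $\lambda\le1-6\delta$.

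\section{Conclusion}

We have extended the global linear convergence of SVRG-ARM to the exact solution of the noisy problem, and have shown where this extension ends. Under the RIP of order $2r$, the boundary is the curve $(\lambda+\delta)(1+2\delta)=1$, and it is reached with one inner step. With any longer inner loop, the margin $1-\lambda$ must be of order $\sqrt\delta$ rather than $\delta$, and a margin of this order suffices.

We have not determined the constant in front of $\sqrt\delta$, and a gap of $\delta^3/3$ remains for order $3r$ and $n=1$. The examples concern constant step sizes and worst-case starting points, which is the setting of the theorems in \cite{HNLN}. In particular, Theorem \ref{lowermany} does not exclude convergence from a random start or with varying step sizes.

\end{document}
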